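\documentclass[envcountsame,a4paper,12pt]{llncs}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,microtype}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HR}{\mathcal{R}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\FOprob}{\FO({\ind_{\mathrm c}},{\approx})}
\newcommand{\FOmi}{\FO({\approx})}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\eqp}{\mathrm{eq}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\vec}[1]{\bar{#1}}

\title{De Finetti atoms capture the convex fragment of probabilistic team logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A property of probabilistic teams is convex if it is preserved under scaled unions. We determine the convex fragment of the logic $\FOprob$ of conditional independence and marginal identity, over finite structures and with real probabilities. The de Finetti atom of order $k$ states that $k$ tuples of variables are distributed as a mixture of i.i.d.\ samples. We show that first-order logic with these atoms of order four defines exactly the convex properties of $\FOprob$. For formulae with free variables this is sharp: marginal identity and the orders two, three, and four give four strictly increasing logics, and no family of convex atoms of bounded arity is sufficient. The order separations rest on a strengthening of Scheiderer's theorem on spectrahedral shadows: in six variables, the cone of completely positive tensors of order three is not a projected section of any cone of completely positive matrices, and the same holds one order higher.
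\end{abstract}

\section{Introduction}
Logics with team semantics are commonly classified by closure properties. Dependence logic corresponds to the downward closed part of existential second-order logic \cite{KV09}. Inclusion logic is closed under unions, and Galliani and Hella \cite{GH13} asked for a logic that captures the entire union closed part. Hoelzel and Wilke \cite{HW20} found one, by means of an atom that describes winning strategies in certain games.

Durand et al.\ \cite{DHKMV18} studied the probabilistic version of the framework, in which a team is a probability distribution on assignments. Their logic $\FOprob$ has conditional independence atoms $\vec u\ind_{\vec h}\vec v$ and marginal identity atoms $\vec u\approx\vec v$, and one of their aims was to find a measure for the expressive power of such logics. In this setting the role of the union is played by the scaled union $\lambda\X+(1-\lambda)\Y$. We call a formula \emph{convex} if it is preserved under scaled unions. Every formula of $\FOmi$, the probabilistic counterpart of inclusion logic, is convex \cite{HHKKV19}, whereas independence atoms are not. The question of Galliani and Hella thus has a probabilistic counterpart: which atoms capture the convex fragment of $\FOprob$?

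In this article we show that the answer is given by a classical notion of statistics. The \emph{de Finetti atom} $\mix(\vec x_1,\dots,\vec x_k)$ of \emph{order} $k$ states that the tuples $\vec x_i$ behave like $k$ independent samples from a randomly chosen distribution. By de Finetti's theorem \cite{HS55}, this means that they are the first $k$ terms of an infinite exchangeable sequence. Let $\FO(\mix_k)$ be first-order logic with the atoms of order $k$, for tuples of all lengths. Over finite structures and with real probabilities we prove that
\[
\FOmi<\FO(\mix_2)<\FO(\mix_3)<\FO(\mix_4)\equiv\FO(\mix_5)\equiv\cdots
\]
and that $\FO(\mix_4)$ is exactly the convex fragment of $\FOprob$ (Theorems~\ref{thm:main} and~\ref{thm:hierarchy}). The translation is effective: from any formula of $\FOprob$ it computes a definition of its convex hull. We also show that tuples of unbounded length cannot be avoided, whatever convex atoms one chooses (Theorem~\ref{thm:arity}), and that $\FOmi$ misses even some convex properties that are polyhedral and decidable in polynomial time (Theorem~\ref{thm:matching}). All these separations are unconditional. They concern formulae with free variables, and we make no such claim about sentences.

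\begin{example}
A table records two tosses of each coin from a large box of biased coins. Its attributes $\mathsf{Toss1}$ and $\mathsf{Toss2}$ need not be independent, since the first toss carries information about the bias. They do satisfy $\mix(\mathsf{Toss1},\mathsf{Toss2})$, and this remains true when the tables of two boxes are pooled. The uniform distribution on the two rows (heads, tails) and (tails, heads) satisfies $\mathsf{Toss1}\approx\mathsf{Toss2}$ but not the de Finetti atom.
\end{example}

\begin{example}
Two laboratories each repeat a measurement twice, with outcomes $x_1,x_2$ and $y_1,y_2$. Under fixed conditions the outcomes satisfy
\[
x_1\ind x_2\;\wedge\; y_1\ind y_2\;\wedge\; x_1x_2\ind y_1y_2\;\wedge\; x_1\approx x_2\;\wedge\; y_1\approx y_2 .
\]
If the conditions vary from row to row and are not recorded, the table lies only in the convex hull of this property. By Theorem~\ref{thm:hull}, that hull is definable with one de Finetti atom and marginal identities.
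\end{example}

The main technical work is to show that orders two and three are too weak, and this is a problem in convex geometry. Scheiderer \cite{Sch18} refuted the Helton--Nie conjecture by showing that some convex semialgebraic sets are not projected sections of a cone of positive semidefinite matrices. Completely positive matrices represent strictly more sets \cite{BKT}, and they give exact formulations of large classes of NP-hard problems \cite{Bur09}. We prove that they too fail to represent all compact convex semialgebraic sets, and so do completely positive tensors of order three (Theorem~\ref{thm:shadow}). Four is the least order that suffices. We are not aware of an earlier proof of either failure.

\emph{Previous work on probabilistic team logics and conic representations:}
Hannula et al.\ \cite{HHKKV19} showed that marginal identity is definable from independence. The logic $\FOprob$ was later characterised by a restricted form of nondeterministic computation over the reals \cite{HKVV20}. Hannula and Virtema \cite{HV22} related $\FOmi$ to linear programming and showed that its sentences capture polynomial time on ordered structures. Linearising polynomial constraints by means of several copies of a random vector is a known device in optimisation \cite{PVZ15} and in causal inference \cite{NW20}, and our four-sample test for independence is a conditional form of a standard statistic \cite{GBSS05}. The lower bounds use coefficientwise maps on fields of power series and the Horn form, both taken from the work of Bodirsky, Kummer, and Thom \cite{BKT} on semidefinite representations, and Scheiderer's idea of inspecting lowest-order terms \cite{Sch18}. What we add is an argument that makes these methods apply to completely positive cones, together with forms that separate the orders.

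\section{Probabilistic Team Semantics}
Structures are finite and relational and have at least two elements.\footnote{In one-element structures all independence, marginal identity, and de Finetti atoms are true, so that every formula is first-order. Such structures can be included by a first-order case distinction.} A \emph{(probabilistic) team} of a structure $\A$ with domain $A$ is a probability distribution $\X\colon A^D\to[0,1]$, where $D$ is a finite set of variables. Probabilities are real numbers, as in \cite{HKVV20,HV22}; the rational probabilities of \cite{DHKMV18} are discussed in Section~\ref{sect:conclusion}. We write $\X_{\vec x}$ for the distribution of $\vec x$ on $A^{|\vec x|}$, and $|\X_\theta|$ for the probability of a first-order condition $\theta$.

Let $F$ map each assignment in $A^D$ to a distribution on $A$. The team $\X[F/x]$ is the distribution of $s(a/x)$ when $s$ is drawn from $\X$ and then $a$ from $F(s)$. If every $F(s)$ is uniform, we write $\X[A/x]$.

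\begin{definition}[\cite{DHKMV18}]
Formulae are in negation normal form. A first-order literal holds in $\X$ if it holds under every assignment of positive probability, and
\begin{align*}
\A\models_\X\psi\wedge\theta&\iff\A\models_\X\psi\text{ and }\A\models_\X\theta,\\
\A\models_\X\psi\vee\theta&\iff\A\models_\X\psi,\text{ or }\A\models_\X\theta,\text{ or }\X=\lambda\Y+(1-\lambda)\Z\\
&\qquad\quad\text{for some }0<\lambda<1\text{ and }\Y,\Z\text{ with }\A\models_\Y\psi,\ \A\models_\Z\theta,\\
\A\models_\X\forall x\,\psi&\iff\A\models_{\X[A/x]}\psi,\\
\A\models_\X\exists x\,\psi&\iff\A\models_{\X[F/x]}\psi\text{ for some }F.
\end{align*}
The atom $\vec u\approx\vec v$ holds if $\X_{\vec u}=\X_{\vec v}$. The atom $\vec u\ind_{\vec h}\vec v$ holds if, for all $\vec a,\vec b,\vec c$,
\[
|\X_{\vec h\vec u=\vec a\vec b}|\cdot|\X_{\vec h\vec v=\vec a\vec c}|=|\X_{\vec h\vec u\vec v=\vec a\vec b\vec c}|\cdot|\X_{\vec h=\vec a}| .
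\]
If $\vec h$ is empty, we write $\vec u\ind\vec v$.
\end{definition}

More generally, an \emph{atom of arity $r$} assigns to each structure $\A$ a set $\alpha^\A$ of distributions on $A^r$, and $\alpha(\vec y)$ holds in $\X$ if $\X_{\vec y}\in\alpha^\A$. The atom is \emph{convex} if every $\alpha^\A$ is a convex set. A formula is \emph{convex} if, in every structure, the teams that satisfy it form a convex set. We write $\mathcal L\le\mathcal L'$ if every formula of $\mathcal L$ is equivalent to a formula of $\mathcal L'$, and define $\equiv$ and $<$ accordingly.

We use three standard facts, which hold in the presence of arbitrary atoms (cf.\ \cite{DHKMV18,HHKKV19}).
\begin{itemize}
\item \emph{Locality.} The truth of $\phi(\vec x)$ in $\X$ depends only on $\X_{\vec x}$.
\item \emph{Flatness.} A first-order formula holds in $\X$ iff it holds under every assignment of positive probability. Thus $\to$ and $\leftrightarrow$ may be used freely inside first-order subformulae.
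\item \emph{Extension.} For fresh variables $\vec w$, the formula $\exists\vec w\,\psi(\vec x,\vec w)$ holds in $\X$ iff $\psi$ holds in some team $\Y$ with $\Y_{\vec x}=\X_{\vec x}$. (Take the conditional distributions of $\Y$ as the functions $F$.)
\end{itemize}
The formula $\unif(\vec y):=\forall\vec z\,(\vec y\approx\vec z)$ expresses that $\vec y$ is uniformly distributed on $A^{|\vec y|}$.

\section{De Finetti atoms}\label{sect:atoms}
For a vector $p\in\R^m$, let $p^{\otimes k}$ be the tensor with entries $p_{i_1}\cdots p_{i_k}$.

\begin{definition}
Let $k\ge2$, and let $\vec x_1,\dots,\vec x_k$ be tuples of a common length $r$. The atom $\mix(\vec x_1,\dots,\vec x_k)$ holds in $\X$ if
\[
\X_{\vec x_1\dots\vec x_k}=\sum_{j}\lambda_j\,p_j^{\otimes k}
\]
for finitely many distributions $p_j$ on $A^r$ and weights $\lambda_j>0$ with sum $1$. The logic $\FO(\mix_k)$ extends first-order logic with these atoms for all $r$.
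\end{definition}

\begin{lemma}\label{lem:easy}
For all $k\ge2$, we have $\FOmi\le\FO(\mix_k)\le\FO(\mix_{k+1})\le\FOprob$.
\end{lemma}
\begin{proof}
First, $\vec u\approx\vec v$ is equivalent to $\exists\vec z\,(\mix(\vec u,\vec z)\wedge\mix(\vec v,\vec z))$. Indeed, the arguments of a true de Finetti atom have the same distribution. Conversely, one can draw $\vec z$ from $\X_{\vec u}$ independently of $\vec u\vec v$. Second, $\mix(\vec x_1,\dots,\vec x_k)$ is equivalent to $\exists\vec z\,\mix(\vec x_1,\dots,\vec x_k,\vec z)$. Third, it is equivalent to
\[
\exists\vec h\bigwedge_{i=2}^k\big(\vec x_1\dots\vec x_{i-1}\ind_{\vec h}\vec x_i\;\wedge\;\vec h\vec x_1\approx\vec h\vec x_i\big),\qquad|\vec h|=kr.
\]
The conjunction says that, given the value of $\vec h$, the tuples $\vec x_i$ are independent and identically distributed. By Carath\'eodory's theorem a mixture needs at most $|A|^{kr}$ terms, so the values of $\vec h$ suffice to index them.\qed
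\end{proof}

The next lemma describes the sets that are definable from convex atoms. Fix $\A$ and a variable domain $D$. The \emph{cone of a formula} $\phi$, written $K(\phi)\subseteq\R^{A^D}$, consists of $0$ and the positive multiples of the teams that satisfy $\phi$. The \emph{cone of an atom} $\alpha$ consists of $0$ and the positive multiples of the members of $\alpha^\A$.

\begin{lemma}\label{lem:cones}
Let $\phi$ be a formula of $\FOmi$ extended with convex atoms. Let $K_1,\dots,K_m$ be the cones of the occurrences of the additional atoms in $\phi$. Then
\[
K(\phi)=\pi\big((\R_{\ge0}^M\times K_1\times\dots\times K_m)\cap L\big)
\]
for a linear subspace $L$, a linear map $\pi$, and $M\le|A|^c$, where $c$ depends only on $\phi$ and $D$. In particular, $\phi$ is convex.
\end{lemma}
\begin{proof}
For each occurrence $\psi$ of a subformula, take a vector $X_\psi$ of nonnegative unknowns, indexed by the assignments to the variables available at $\psi$. Impose the following homogeneous linear equations.
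\begin{itemize}
\item For a literal, $X_\psi$ vanishes at the assignments that falsify it.
\item For $\vec u\approx\vec v$, the two marginals of $X_\psi$ agree. For the $i$th additional atom, the relevant marginal of $X_\psi$ equals a vector of unknowns ranging over $K_i$.
\item For $\psi_0\wedge\psi_1$, put $X_\psi=X_{\psi_0}=X_{\psi_1}$. For $\psi_0\vee\psi_1$, put $X_\psi=X_{\psi_0}+X_{\psi_1}$.
\item For $\exists x\,\psi_0$, take further nonnegative unknowns $Z(s,a)$, and require $X_\psi(s)=\sum_aZ(s,a)$ and $X_{\psi_0}(s')=\sum_{s(a/x)=s'}Z(s,a)$. For $\forall x\,\psi_0$, require in addition that $Z(s,a)=X_\psi(s)/|A|$.
\end{itemize}
By induction on $\psi$, a vector $X_\psi$ extends to a solution of the equations for $\psi$ and its subformulae iff it belongs to $K(\psi)$. Let $L$ be the solution space of all the equations, and let $\pi$ be the projection onto $X_\phi$.\qed
\end{proof}

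\section{Translation from $\FOprob$ to $\FO(\mix_4)$}\label{sect:translation}
We first bring a formula into a form in which all of its atoms refer to a single distribution. A mixture of such distributions is then represented by four samples, and each atom is replaced by a test on the samples. A \emph{constraint} is an independence atom, a marginal identity atom, or a formula $\unif(y)$ with a single variable $y$.

\begin{lemma}\label{lem:nf}
From $\phi(\vec x)\in\FOprob$ one can compute an equivalent formula
\[
\exists\vec w\,\big(\theta(\vec x,\vec w)\wedge\Delta(\vec w)\big),
\]
where $\theta$ is quantifier-free and first-order, and $\Delta$ is a conjunction of constraints over pairwise disjoint sets of variables from $\vec w$.
\end{lemma}
\begin{proof}
A constraint $\alpha(\vec v)$ is equivalent to $\exists\vec v'(\vec v'=\vec v\wedge\alpha(\vec v'))$. So any constraint can be moved to fresh quantified variables, and we do this after each step below. Every single constraint is satisfied either by a constant team or by a uniform one. By disjointness, $\Delta$ is therefore satisfiable in every structure.

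We proceed by induction. Literals, atoms, and existential quantifiers are now immediate. A formula $\forall y\,\psi(\vec x,y)$ is equivalent to $\exists y\,(\unif(y)\wedge\vec x\ind y\wedge\psi)$. For the connectives, let $\psi_i\equiv\exists\vec w_i(\theta_i\wedge\Delta_i)$ for $i=0,1$, with $\vec w_0$ and $\vec w_1$ disjoint. The conjunction is equivalent to $\exists\vec w_0\vec w_1(\theta_0\wedge\theta_1\wedge\Delta_0\wedge\Delta_1)$, since the two witnesses can be drawn independently given $\vec x$.

We claim that $\psi_0\vee\psi_1$ is equivalent to
\begin{equation}\label{eq:dis}
\exists ss'\vec w_0\vec w_1\Big(\big((s=s'\wedge\theta_0)\vee(s\ne s'\wedge\theta_1)\big)\wedge ss'\ind\vec w_0\vec w_1\wedge\Delta_0\wedge\Delta_1\Big).
\end{equation}
Let $\Y$ be a witness for \eqref{eq:dis}. If $s=s'$ has positive probability, condition $\Y$ on this event. The resulting team satisfies $\theta_0$. By independence the distribution of $\vec w_0$ is unchanged, so the team also satisfies $\Delta_0$, and hence $\psi_0$. The event $s\ne s'$ gives $\psi_1$ in the same way. Thus $\Y$ satisfies the disjunction.

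Conversely, let $\X=\lambda_0\X_0+\lambda_1\X_1$, where $\X_i$ satisfies $\psi_i$ whenever $\lambda_i>0$. If $\lambda_i>0$, let $\Y_i$ be a witnessing distribution of $\vec x\vec w_i$. If $\lambda_i=0$, let $\Y_i$ be any distribution of $\vec w_i$ that satisfies $\Delta_i$. Draw independently an index $i$ with probability $\lambda_i$, a tuple $\vec w_0$ from $\Y_0$, and a tuple $\vec w_1$ from $\Y_1$. Encode $i=0$ by a fixed pair $s=s'$ and $i=1$ by a fixed pair $s\ne s'$. Finally draw $\vec x$ from $\Y_i$ conditioned on the value of $\vec w_i$. This is a witness for \eqref{eq:dis}.\qed
\end{proof}

Let $\vec z^1,\dots,\vec z^4$ be disjoint copies of a tuple $\vec z$ of distinct variables. If $\vec u$ is a tuple of variables from $\vec z$, then $\vec u^i$ denotes its $i$th copy. We regard distributions on $A^{|\vec z|}$ as teams over $\vec z$.

\begin{lemma}\label{lem:test}
From a constraint $\alpha$ over $\vec z$ one can compute a formula $\alpha^*\in\FOmi$ with the following property. If $\Y_{\vec z^1\dots\vec z^4}=\sum_j\lambda_jp_j^{\otimes4}$ with all $\lambda_j>0$, then $\Y$ satisfies $\alpha^*$ iff every $p_j$ satisfies $\alpha$.
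\end{lemma}
\begin{proof}
For $\alpha=\unif(y)$, let $\alpha^*:=\unif(y^1y^2)$. This clearly holds if $y$ is uniform in every $p_j$. Conversely, $\alpha^*$ gives $|\Y_{y^1=y^2}|=1/|A|$. Under each $p_j^{\otimes4}$ the probability of $y^1=y^2$ is at least $1/|A|$, with equality only if $y$ is uniform in $p_j$.

For first-order conditions $E$ and $E'$, the formula
\[
\eqp(E,E'):=\exists s_1s_2s_3s_4\big((s_1=s_2\leftrightarrow E)\wedge(s_3=s_4\leftrightarrow E')\wedge s_1s_2\approx s_3s_4\big)
\]
expresses $|\Y_E|=|\Y_{E'}|$. Each remaining constraint says that two vectors $F(p)$ and $G(p)$ are equal. We give conditions $E_1,E_2,E_3$ whose probabilities under $p^{\otimes4}$ are $\|F(p)\|^2$, $\langle F(p),G(p)\rangle$, and $\|G(p)\|^2$, respectively.

For $\vec u\approx\vec v$, the vectors are the two marginals, and the conditions are $\vec u^1=\vec u^2$, $\vec u^1=\vec v^2$, and $\vec v^1=\vec v^2$. For $\vec u\ind_{\vec h}\vec v$, the vectors have the entries
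\[
F(p)_{\vec a\vec b\vec c}=|p_{\vec h\vec u=\vec a\vec b}|\cdot|p_{\vec h\vec v=\vec a\vec c}|,\qquad G(p)_{\vec a\vec b\vec c}=|p_{\vec h\vec u\vec v=\vec a\vec b\vec c}|\cdot|p_{\vec h=\vec a}| .
\]
With $E_0:=(\vec h^1=\vec h^2=\vec h^3=\vec h^4\wedge\vec u^1=\vec u^2)$, the conditions are
\[
E_1:=E_0\wedge\vec v^3=\vec v^4,\qquad E_2:=E_0\wedge\vec v^1=\vec v^3,\qquad E_3:=E_0\wedge\vec v^1=\vec v^2 .
\]

In both cases put $\alpha^*:=\eqp(E_1,E_2)\wedge\eqp(E_2,E_3)$. If every $p_j$ satisfies $\alpha$, then the three probabilities agree. Conversely, if they agree, then
\[
\sum_j\lambda_j\|F(p_j)-G(p_j)\|^2=|\Y_{E_1}|-2|\Y_{E_2}|+|\Y_{E_3}|=0,
\]
and so $F(p_j)=G(p_j)$ for all $j$.\qed
\end{proof}

\begin{theorem}\label{thm:hull}
From $\phi(\vec x)\in\FOprob$ one can compute a formula $\phi^{\mathrm c}(\vec x)$, whose only atoms beyond first-order logic are marginal identities and one de Finetti atom of order four, such that for all $\A$ and all teams $\X$ over $\vec x$,
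\[
\A\models_\X\phi^{\mathrm c}\iff\X\text{ is a convex combination of teams that satisfy }\phi\text{ in }\A .
\]
\end{theorem}
\begin{proof}
Let $\phi\equiv\exists\vec w\,(\theta\wedge\alpha_1\wedge\dots\wedge\alpha_m)$ as in Lemma~\ref{lem:nf}, and put $\vec z:=\vec x\vec w$. Take four copies of $\vec z$, using $\vec x$ itself as $\vec x^1$, and define
\[
\phi^{\mathrm c}:=\exists\vec w^1\vec z^2\vec z^3\vec z^4\Big(\mix(\vec z^1,\vec z^2,\vec z^3,\vec z^4)\wedge\theta(\vec z^1)\wedge\bigwedge_{i=1}^m\alpha_i^*\Big).
\]
A team that satisfies the de Finetti atom has the form $\sum_j\lambda_jp_j^{\otimes4}$ with all $\lambda_j>0$. By flatness it satisfies $\theta(\vec z^1)$ iff every $p_j$ satisfies $\theta$, and by Lemma~\ref{lem:test} it satisfies $\alpha_i^*$ iff every $p_j$ satisfies $\alpha_i$. Hence $\X$ satisfies $\phi^{\mathrm c}$ iff $\X=\sum_j\lambda_j(p_j)_{\vec x}$ for some teams $p_j$ that satisfy $\theta\wedge\alpha_1\wedge\dots\wedge\alpha_m$. The $\vec x$-marginals of such teams are exactly the teams that satisfy $\phi$.\qed
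\end{proof}

\begin{theorem}\label{thm:main}
A property of probabilistic teams is definable in $\FO(\mix_4)$ if and only if it is convex and definable in $\FOprob$. Moreover, $\FO(\mix_k)\equiv\FO(\mix_4)$ for all $k\ge4$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:easy} and~\ref{lem:cones}, every formula of $\FO(\mix_k)$ is convex and expressible in $\FOprob$. Conversely, a convex formula $\phi\in\FOprob$ is equivalent to $\phi^{\mathrm c}$. By Lemma~\ref{lem:easy}, the latter is expressible in $\FO(\mix_k)$ for every $k\ge4$.\qed
\end{proof}

Sentences are convex by locality, so $\FO(\mix_4)$ and $\FOprob$ have the same expressive power on sentences. Furthermore, $\FOprob$ captures the class $\text{S-NP}^0_{[0,1]}$, that is, nondeterministic polynomial time on constant-free separate branching Blum--Shub--Smale machines with guesses from $[0,1]$ \cite{HHKKV19,HKVV20}. Consequently, $\FO(\mix_4)$ captures the convex team properties in that class.

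\section{Orders below four}\label{sect:orders}
In this section we show that each of the first three steps in the hierarchy is strict. We start by restating the problem geometrically.

\subsection{Shadows of completely positive cones}
The cone $C_{m,k}$ of \emph{completely positive tensors} consists of the finite sums of tensors $y^{\otimes k}$ with $y\in\R^m_{\ge0}$. It is closed and convex, and it has nonempty interior in the space of symmetric tensors. We identify a form $c$ of degree $k$ with the linear functional given by $\langle c,y^{\otimes k}\rangle=c(y)$. The dual cone of $C_{m,k}$ then consists of the \emph{copositive} forms, that is, those that are nonnegative on $\R^m_{\ge0}$. Coordinates may also be indexed by a finite set $B$, in which case we write $C_{B,k}$.

\begin{definition}
A \emph{$k$-shadow} is a cone of the form $\pi(C_{m,k}\cap L)$, where $m$ is arbitrary, $L$ is a linear subspace, and $\pi$ is a linear map.
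\end{definition}

Extracting diagonal blocks maps $C_{m+m',k}$ onto $C_{m,k}\times C_{m',k}$, and $C_{1,k}=\R_{\ge0}$. Hence $k$-shadows are closed under products, linear sections, and linear images. By Lemma~\ref{lem:cones}, the cone of a formula of $\FO(\mix_k)$ is a $k$-shadow, and the cone of a formula of $\FOmi$ is a $1$-shadow. The $1$-shadows are the polyhedral cones. The $2$-shadows include all projected linear sections of positive semidefinite cones, because the map induced by $(y,y')\mapsto y-y'$ sends $C_{2m,2}$ onto the positive semidefinite $m\times m$ matrices.

A \emph{Puiseux polynomial} is a finite sum $p=\sum_\gamma p_\gamma x^\gamma$ with real coefficients and exponents $\gamma\in\Q^d$, regarded as a function on $\R^d_{>0}$. For $f\colon\Q^d\to\R$, put $f(p):=\sum_\gamma p_\gamma f(\gamma)$. For a finite set $B\subseteq\Q^d$, let $x^B:=(x^\beta)_{\beta\in B}$, and let $T(f)$ be the symmetric tensor of order $k$ with entries
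\[
T(f)_{\beta_1,\dots,\beta_k}:=f(\beta_1+\dots+\beta_k),\qquad\beta_1,\dots,\beta_k\in B .
\]
Thus $\langle c,T(f)\rangle=f(c(x^B))$ for every form $c$ of degree $k$ on $\R^B$.

\begin{lemma}\label{lem:hahn}
Suppose that $C_{d,l}$ is a $k$-shadow. Then there is a finite nonempty set $B\subseteq\Q^d$ such that $f(p)\ge0$ whenever $T(f)$ is in the interior of $C_{B,k}$ and $p$ is a copositive form of degree $l$ in $d$ variables.
\end{lemma}
\begin{proof}
Order $\Q^d$ lexicographically. Let $\HR$ be the field of Hahn series $\sum_\gamma a_\gamma t^\gamma$ with real coefficients and well-ordered support in $\Q^d$. A series is positive if its \emph{leading} coefficient, the one at the least exponent of its support, is positive. The field $\HR$ is real closed, since $\Q^d$ is divisible \cite{EP05}.

Let $C_{d,l}=\pi(C_{m,k}\cap L)$. By Carath\'eodory's theorem this equation is a first-order statement, so it also holds over $\HR$. Let $e_1,\dots,e_d$ be the unit vectors of $\Q^d$, and let $v:=(t^{e_1},\dots,t^{e_d})$. We obtain
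\[
v^{\otimes l}=\pi(Y),\qquad Y=\sum_jy_j^{\otimes k}\in L(\HR),\qquad y_j\in\HR^m_{\ge0}.
\]
The coordinates $y_{ji}$ span a nonzero finite-dimensional real subspace of $\HR$. By Gaussian elimination it has a basis with distinct leading exponents. Let $B$ be the set of these exponents, and write the basis as
\[
g_\beta=t^\beta+\text{higher terms}\qquad(\beta\in B).
\]
Then $y_{ji}=\sum_\beta a_{ji\beta}\,g_\beta$ with real coefficients. Since $y_{ji}\ge0$, the first nonzero coefficient $a_{ji\beta}$, if there is one, is positive.

Now let $T(f)$ be in the interior of $C_{B,k}$. Define an $\R$-linear map $\Lambda\colon\HR\to\HR$ by
\[
\Lambda\Big(\sum_\gamma a_\gamma t^\gamma\Big):=\sum_\gamma f(\gamma)\,a_\gamma t^\gamma ,
\]
and apply it to tensors entrywise. We show that $\Lambda(Y)\in C_{m,k}(\HR)$. Consider the symmetric tensor $G$ with entries
\[
G_{\beta_1,\dots,\beta_k}:=t^{-(\beta_1+\dots+\beta_k)}\,\Lambda(g_{\beta_1}\cdots g_{\beta_k}).
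\]
It differs from $T(f)$ by infinitesimals. As $T(f)$ is an interior point and strictly positive vectors are dense in the orthant, there are finitely many real vectors $\xi_s\in\R^B_{>0}$ such that the cone generated by the $\xi_s^{\otimes k}$ contains a real ball around $T(f)$. This inclusion also holds over $\HR$. Therefore $G=\sum_s\lambda_s\xi_s^{\otimes k}$ with $\lambda_s\in\HR_{\ge0}$. Expanding multilinearly gives
\[
\Lambda(y_j^{\otimes k})=\sum_s\lambda_s\,\eta_{js}^{\otimes k},\qquad\text{where}\quad(\eta_{js})_i:=\sum_\beta a_{ji\beta}\,\xi_{s\beta}\,t^\beta .
\]
Each $(\eta_{js})_i$ is zero or has a positive leading coefficient. Hence $\Lambda(Y)\in C_{m,k}(\HR)$.

Since $L$ and $\pi$ are defined over $\R$, we have $\Lambda(Y)\in L(\HR)$ and $\pi(\Lambda(Y))=\Lambda(v^{\otimes l})$. It follows that $\Lambda(v^{\otimes l})\in C_{d,l}(\HR)$. If $p$ is copositive over $\R$, then $p(t^{-e_1}x_1,\dots,t^{-e_d}x_d)$ is copositive over $\HR$. Pairing this form with $\Lambda(v^{\otimes l})$ gives $f(p)$, which is therefore nonnegative.\qed
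\end{proof}

For $k\le3$ the lemma can be dualised. The reason is that a nonzero polynomial of degree at most three cannot have two double roots.

\begin{lemma}\label{lem:dual}
Let $k\le3$, and suppose that $C_{d,l}$ is a $k$-shadow. Then there is a finite set $B\subseteq\Q^d$ such that every copositive form $p$ of degree $l$ in $d$ variables can be written as $p=c(x^B)$ with a copositive form $c$ of degree $k$.
\end{lemma}
\begin{proof}
Take $B$ from Lemma~\ref{lem:hahn}. We first show that the range of the linear map $T$ meets the interior of $C_{B,k}$. Otherwise, by separation, some nonzero copositive form $c$ vanishes on this range. Choosing $f(\gamma)=a^\gamma$ gives $c(a^B)=0$ for all $a\in\R^d_{>0}$. Let $Z$ be the set of zeros of $c$ in $\R^B_{>0}$. On a line through two points of $Z$, the form $c$ has two double roots and thus vanishes identically. So $Z$ is convex, and it is closed under positive scaling. It contains the vectors $a^B$, which span $\R^B$ because distinct monomials are linearly independent. Hence $Z$ has an interior point and $c=0$, a contradiction.

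Only finitely many values of $f$ occur in $T(f)$ and $f(p)$, so we may regard $f$ as ranging over a finite-dimensional space. By the first paragraph, every $f$ with $T(f)\in C_{B,k}$ is a limit of functions that $T$ maps into the interior. By Lemma~\ref{lem:hahn}, the functional $f\mapsto f(p)$ is then nonnegative on $T^{-1}(C_{B,k})$. Since the range of $T$ meets the interior of $C_{B,k}$, conic duality \cite[Cor.~16.3.2]{Roc70} yields a copositive $c$ such that $f(p)=\langle c,T(f)\rangle=f(c(x^B))$ for all $f$. This means that $p=c(x^B)$.\qed
\end{proof}

\subsection{Two separating forms}
We look for copositive forms that vanish at the all-ones vector $\one$. If such a form equals $c(x^B)$, then $c$ also vanishes at $\one$, an interior point of the orthant, and this restricts $c$ severely.

Our cubic is built from the \emph{Horn form} \cite{HN63}
\[
H(x_1,\dots,x_5):=(x_1+\dots+x_5)^2-4(x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1).
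\]
It is copositive: by cyclic symmetry one may assume $x_2\ge x_1$, and
\[
H=(x_1-x_2+x_3-x_4+x_5)^2+4x_1x_4+4x_5(x_2-x_1).
\]
The Horn form has no zero in the open orthant that we could use, so we place it on a facet and create such a zero with a sixth variable $z$. Define
\[
P_3(x,z):=y_1H(y)+24\,z\,\|y\|^2,\qquad\text{where }y:=x-z\one\in\R^5 .
\]

\begin{lemma}\label{lem:cubic}
The form $P_3$ is copositive, and it is not of the form $c((x,z)^B)$ for any finite $B\subseteq\Q^6$ and any copositive quadratic form $c$.
\end{lemma}
\begin{proof}
Let $x\ge0$ and $z\ge0$. The matrix of $H$ has entries $\pm1$ and row sums $1$. Hence $|H(y)|\le5\|y\|^2$, and $H(x)=H(y)+2z\sigma+5z^2$ with $\sigma:=\sum_iy_i$. If $z\ge\|y\|$, then $|y_1H(y)|\le5z\|y\|^2$. If $z\le\|y\|$, then $|\sigma|\le\sqrt5\,\|y\|$ and $x_1H(x)\ge0$ give
\[
y_1H(y)=x_1H(x)-z\big(5z^2+2z\sigma+5zy_1+H(y)+2y_1\sigma\big)\ge-(15+4\sqrt5)\,z\,\|y\|^2 .
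\]
As $15+4\sqrt5<24$, we have $P_3\ge0$ in both cases.

Suppose that $P_3=c((x,z)^B)$. Since $P_3(\one)=0$, the form $c$ has a local minimum at $\one$ and is therefore positive semidefinite. Thus $P_3=\sum_rh_r^2$ for Puiseux polynomials $h_r$. In a sum of squares, the exponents of the squared polynomials lie in one half of the Newton polytope of the sum \cite{Rez78}; this extends to rational exponents by substituting powers of the variables and clearing denominators. So the $h_r$ have nonnegative exponents, and setting $z=0$ writes $x_1H(x)$ as a sum of squares. Dividing by $x_1$ and using the same fact again, we get
\[
H=\sum_rg_r^2,
\]
where all monomials of the $g_r$ have nonnegative rational exponents and total degree $1$.

Such a representation does not exist \cite{BKT}; we include the short argument. On the face $x_4=x_5=0$ we have $H=(x_1-x_2+x_3)^2$. Substitute $x_i=s_i^N$, where $N$ is a common denominator of the exponents. The restriction of $g_r$ to the face becomes a form of degree $N$ that vanishes at infinitely many points of the irreducible projective curve $s_1^N-s_2^N+s_3^N=0$. It is thus a scalar multiple of $s_1^N-s_2^N+s_3^N$, and so $g_r(e_2)=-g_r(e_1)$. The other four faces give $g_r(e_{i+1})=-g_r(e_i)$ for all $i$ modulo $5$. As $5$ is odd, $g_r(e_1)=0$ for all $r$. This contradicts $H(e_1)=1$.\qed
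\end{proof}

For the quartic we use the form
\[
Q(s_1,\dots,s_4):=s_1^2s_2^2+s_2^2s_3^2+s_3^2s_1^2+s_4^4-4s_1s_2s_3s_4
\]
of Choi and Lam \cite{CL77}, which is nonnegative on $\R^4$ but is not a sum of squares of polynomials. Define the copositive form $P_4(x,z):=Q(x-z\one)$ in five variables. The description of local minima of cubics in the next proof is known; see \cite{AZ22}.

\begin{lemma}\label{lem:quartic}
The form $P_4$ is not of the form $c((x,z)^B)$ for any finite $B\subseteq\Q^5$ and any copositive cubic form $c$.
\end{lemma}
\begin{proof}
Suppose that it is. Then $c(\one)=0$ is a local minimum, so $c(\one+\eta)=q(\eta)+c(\eta)$ for a positive semidefinite quadratic form $q$. Choose linear coordinates $\eta=(u,w)$ with $q=\|u\|^2$. Sorting the terms of $c(\eta)$ by their degree in $u$, we get
\[
c(\one+\eta)=\|u\|^2+c_0(w)+\langle u,\rho(w)\rangle+O(\|u\|^2\|\eta\|),
\]
where $c_0$ is a cubic form and $\rho$ is a vector of quadratic forms. This expression is nonnegative for small $\eta$. Taking $u=0$ shows that the odd function $c_0$ is zero. At the point $(-\varepsilon^2\rho(w)/2,\,\varepsilon w)$ the value is then $-\varepsilon^4\|\rho(w)\|^2/4+O(\varepsilon^5)$, so $\rho=0$ as well. Hence
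\[
c(\one+\eta)=\|u\|^2\,\big(1+O(\|\eta\|)\big).
\]
Now put $z=1$ and $x=\one+s$. The vector $\eta=(x,z)^B-\one$ is analytic in $s$ near $0$ and vanishes at $0$, and so are the coordinates $u_i(s)$. We obtain $Q(s)=(1+O(\|s\|))\sum_iu_i(s)^2$, and consequently
\[
Q(s)=\lim_{\varepsilon\to0}\ \varepsilon^{-4}\sum_iu_i(\varepsilon s)^2 .
\]
Thus the $u_i$ have no linear terms, and $Q$ is the sum of the squares of their quadratic parts. This is a contradiction.\qed
\end{proof}

\subsection{The hierarchy}

\begin{theorem}\label{thm:shadow}
For $k\in\{1,2,3\}$, the cone $C_{6,k+1}$ is not a $k$-shadow. On the other hand, the cone $\{(\lambda,\lambda s)\mid\lambda\ge0,\ s\in S\}$ over any nonempty compact convex semialgebraic set $S$ is a $4$-shadow.
\end{theorem}
\begin{proof}
For $d\le6$, the cone $C_{d,k+1}$ is a linear image of $C_{6,k+1}$. By Lemma~\ref{lem:dual} it therefore suffices to find a copositive form of degree $k+1$ in at most six variables that is not $c(x^B)$ for any $B$ and any copositive $c$ of degree $k$. For $k=1$ take $(x_1-x_2)^2$, and note that a copositive linear form vanishing at $\one$ is zero. For $k=2$ and $k=3$ apply Lemmas~\ref{lem:cubic} and~\ref{lem:quartic}.

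The second claim follows by the usual reformulation of polynomial constraints (cf.\ \cite{PVZ15}). The set $S$ is a finite union of compact sets of the form $\{g_1\ge0,\dots,g_n\ge0\}$ \cite[Thm.~2.7.2]{BCR98}. Add variables for the monomials and for the square roots of the $g_i$. Each piece is then the projection of a compact set defined by quadratic equations. After an affine change of coordinates it is a linear image of the common zero set of quadratic forms $q_1,\dots,q_r$ in a standard simplex. The tensors $y^{\otimes4}$ of these zeros generate the section of $C_{m,4}$ by the equation $\langle\sum_iq_i^2,\cdot\rangle=0$. Summing over three indices recovers $y$ from $y^{\otimes4}$. So the cone over the convex hull of each piece is a $4$-shadow, and the cone over $S$ is the sum of these cones.\qed
\end{proof}

Since $C_{6,4}$ is itself the cone over a compact convex semialgebraic set, four is the least order with the second property.

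\begin{theorem}\label{thm:hierarchy}
$\FOmi<\FO(\mix_2)<\FO(\mix_3)<\FO(\mix_4)$. Each separation is witnessed, in every fixed structure, by the de Finetti atom of the larger logic applied to triples of variables.
\end{theorem}
\begin{proof}
The inclusions are given by Lemma~\ref{lem:easy}. Let $k\in\{1,2,3\}$. The cone of the atom of order $k+1$ on disjoint triples is $C_{|A|^3,k+1}$. As $|A|^3\ge6$, it has $C_{6,k+1}$ as a linear image, so it is not a $k$-shadow by Theorem~\ref{thm:shadow}. But the cone of every formula of the smaller logic is a $k$-shadow.\qed
\end{proof}

\section{Bounded arity and polyhedral properties}
Theorem~\ref{thm:main} uses de Finetti atoms on tuples of unbounded length. We show next that no other choice of convex atoms avoids this. The Ramsey argument follows Averkov \cite{Ave19} and Saunderson \cite{Sau20}.

\begin{theorem}\label{thm:arity}
Extend $\FOmi$ with any family of convex atoms of arity at most $r$. In a two-element structure, the resulting logic does not define $\mix(\vec x,\vec y)$ for $|\vec x|=|\vec y|=r+1$. In particular, no finite set of convex atoms captures the convex fragment of $\FOprob$.
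\end{theorem}
\begin{proof}
Put $n:=2^r$ and $d:=2^{r+1}$. If the atom were definable, Lemma~\ref{lem:cones} would give
\[
C_{d,2}=\pi\big((K_1\times\dots\times K_m)\cap L\big)
\]
with convex cones $K_i$ of dimension at most $n$; here each factor $\R_{\ge0}$ counts as one $K_i$. For $t\in\N$, let $v_t:=(1,t,\dots,t^{d-1})$, and choose a preimage $Y_t=(Y_{t1},\dots,Y_{tm})$ of $v_t^{\otimes2}$ in the intersection. For a finite set $S\subseteq\N$, let
\[
F_i(S):=\Big\{y\in K_i\ \Big|\ \sum_{s\in S}Y_{si}-\varepsilon y\in K_i\text{ for some }\varepsilon>0\Big\}.
\]
This is a face of $K_i$, it grows with $S$, and it equals the intersection of $K_i$ with its linear span. Hence adding $t$ to $S$ raises its dimension unless $Y_{ti}\in F_i(S)$.

It follows that for all $t_0<\dots<t_n$ and each $i$ there is an index $j_i$ with $Y_{t_{j_i}i}\in F_i(\{t_0,\dots,t_{j_i-1}\})$. Colour $\{t_0,\dots,t_n\}$ with one such tuple $(j_1,\dots,j_m)$, and take an infinite homogeneous set by Ramsey's theorem. Let $S$ consist of its first $n$ elements, and let $t$ be the next one. For each $i$, consider $j_i$ elements of $S$, then $t$, and then $n-j_i$ later elements. Homogeneity gives $Y_{ti}\in F_i(S)$.

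For small $\varepsilon>0$, the vector $\sum_{s\in S}Y_s-\varepsilon Y_t$ thus lies in $(K_1\times\dots\times K_m)\cap L$. So the matrix $\sum_{s\in S}v_s^{\otimes2}-\varepsilon v_t^{\otimes2}$ is in $C_{d,2}$, and in particular it is positive semidefinite. This is impossible, because $n+1\le d$ implies that $v_t$ is not in the span of the $v_s$.\qed
\end{proof}

The formulae of $\FOmi$ define only polytopes, and they can be evaluated in polynomial time \cite{HV22}. One might hope that they define every convex property with these two features, at least on ordered structures, as happens for sentences. This fails as well. Call a team over $xy$ a \emph{matching team} if it is a mixture of uniform distributions on sets $\{(a,\sigma(a))\mid a\in A\}$, where $\sigma$ is an involution of $A$ without fixed points. The matching teams form a linear copy of the perfect matching polytope of the complete graph on $A$. For rational probabilities they can be recognised in polynomial time \cite{Edm65,PR82}.

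\begin{theorem}\label{thm:matching}
The matching teams are definable in $\FO(\mix_2)$. They are not definable in $\FOmi$, even with arbitrary built-in relations.
\end{theorem}
\begin{proof}
Consider the formula
\[
\exists x'y'\big(\mix(xy,x'y')\wedge\unif(xx')\wedge x\ne y\wedge(x=x'\to y=y')\wedge(x=y'\to y=x')\big).
\]
As in Lemma~\ref{lem:test}, the second conjunct says that $x$ is uniform in each component $p_j$ of the mixture. The remaining conjuncts say that the support of each $p_j$ is the graph of an involution without fixed points. So the formula defines the matching teams.

By Lemma~\ref{lem:cones}, a definition in $\FOmi$ would present the perfect matching polytope as a projection of a polyhedron with $|A|^{O(1)}$ inequalities. Rothvoss \cite{Rot17} proved that $2^{\Omega(|A|)}$ inequalities are needed when $|A|$ is even.\qed
\end{proof}

\section{Conclusion}\label{sect:conclusion}
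We have identified the convex fragment of $\FOprob$ with first-order logic extended by de Finetti atoms of order four, and we have shown that neither the order can be lowered nor the arity bounded. The proofs in Sections~\ref{sect:atoms} and~\ref{sect:translation} work over any ordered field. Theorems~\ref{thm:hull} and~\ref{thm:main} therefore also hold for the rational teams of \cite{DHKMV18}, provided that all mixtures are taken with rational weights and components. Our separations are proved for real probabilities.

The main question left open concerns sentences. On ordered structures the bottom level $\FOmi$ captures polynomial time \cite{HV22}, and the top level has the full strength of $\FOprob$. We do not know the exact data complexity of $\FO(\mix_2)$ or $\FO(\mix_3)$. Determining it calls for a better understanding of exact feasibility in completely positive programming.

\end{document}
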